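\documentclass[10pt,journal,compsoc,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\DD}{\mathfrak{D}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\dd}{\mathrm{d}}

\begin{document}
\title{Certifying Generalization by Reshuffling\\ a Single Training Set}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A long-standing goal in deep learning is to read a generalization guarantee off the training run itself. Bounds based on the geometry of the run have so far also depended on what the optimizer would do on other training sets, through a mutual information term, a stability constant or a ghost sample. We show that for mini-batch methods it is enough to know what the optimizer does under other shuffles of the \emph{same} training set. Record the state of an arbitrary optimizer twice per epoch. Then a PAC-Bayes bound holds for these checkpoints with a prior that may depend on the entire training set. Moreover, up to a small additive term, their conditional mutual information with the data is at most an absolute constant times the information they carry about the shuffle. For unmodified stochastic gradient descent we obtain a bound of order $\sqrt{\kappa E(\Lambda+\log m)/m}$ with no information term. Here $m$ is the sample size, $E$ the number of epochs, $\kappa$ the covering dimension of the weights reachable on the observed training set, and $e^{\Lambda}$ the largest factor by which training amplifies a perturbation. This rate is optimal up to a factor $\sqrt{\log m}$. The proofs rest on a new inequality that extracts a virtual validation set from a run with any number of epochs.
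\end{abstract}

\section{Introduction}

Deep networks trained by stochastic gradient descent (SGD) often generalize well, although the same networks and the same optimizer can fit random labels \cite{zhang}. A useful guarantee must therefore use something that is observed during training. Ideally it would be computable from one training set and would hold for any architecture.

The available bounds fall into a few classes. Norm-based bounds \cite{bartlett} hold uniformly over a large class of networks and can grow with the sample size \cite{nagarajan}. Stability bounds \cite{hardt} compare runs on neighboring training sets, and for general non-convex losses they are exponential in the sum of the learning rates. Information-theoretic bounds \cite{xu,steinke} involve the law of the output over random training sets. They have been made explicit for particular dynamics, for instance through gradient variances \cite{neu} or through the temperature of Langevin dynamics \cite{harel}. PAC-Bayes bounds can be non-vacuous \cite{dr17}, especially when the prior is learned. However, a learned prior has had to leave out part of the data \cite{negrea,perez} or to be differentially private \cite{dr18,lampert}.

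A further class measures the fractal dimension of the weights that the optimizer visits \cite{simsekli,camuto,hodgkinson,dupuis,tuci26}. Its main difficulty is that this set depends on the data, so that a small covering number does not permit a union bound. Most results pay for the dependence with a mutual information term, which cannot be computed and may be infinite. That term has been removed by assuming piecewise contraction \cite{park} or stability \cite{tuci25}, or by measuring the outputs on all $2^m$ mixtures of the sample with a ghost sample \cite{sachs}. Our starting point is the work of Tan, Zhang, Liu and Gong \cite{tan}, who consider the weights that SGD can reach on one training set over all mini-batch orders. They pass to the union over all training sets by the countable stability of Hausdorff dimension. This step does not control covering numbers, and the loss is absorbed in a constant that their estimator sets to one. The underlying question has remained open: can the behavior of SGD on one training set certify generalization?

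We prove that it can. The reason is that each half-epoch misses a random half of the data. An optimizer can learn something particular to an example only when the example is drawn, so whatever it learns in this way also reveals something about the shuffle. We show that this accounting holds over any number of epochs, with no convexity, smoothness or stability assumption. It gives a PAC-Bayes bound whose prior sees all the data but not the shuffle (Theorem~\ref{thm:pac}). It bounds information about the data by information about the shuffle (Theorem~\ref{thm:cmi}). It gives fractal bounds for unmodified SGD with no information term (Theorems~\ref{thm:tube} and~\ref{thm:cover}), and certificates that are computed by replaying each half-epoch (Theorem~\ref{thm:estimate}). The fractal bound contains the number of epochs and the logarithm of the expansion of the dynamics, and we prove that both are necessary (Theorem~\ref{thm:lower}).

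The closest idea that we know is due to Blanc \cite{blanc}, who showed that subsampling alone protects adaptive data analysis. His bound is linear in the number of possible answers to each query, a range declared before the query is answered, and it is stronger than ours for small subsamples with few answers. Ours involves only the entropy of the answers on the given sample. Replicability \cite{impagliazzo} also implies generalization, but it compares independent samples. Validating on examples that an algorithm did not need is the idea of sample compression \cite{littlestone,bousquet}. Our key inequality is a relative of reverse hypercontractivity \cite{borell,mossel} and of the four functions theorem \cite{ahlswede}, and like them it is proved by tensorizing a two-point inequality. Its essential feature is that the exponents do not deteriorate with the number of functions. The single-draw form of Theorem~\ref{thm:pac} follows \cite{catoni,blanchard}.

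Section~\ref{sec:prelim} recalls the notions that we use. Section~\ref{sec:method} presents the upper bounds and their estimation, and Section~\ref{sec:lower} the lower bound. The longer proofs are in the Appendix.

\section{Preliminaries}\label{sec:prelim}

Logarithms are natural and $[m]=\{1,\dots,m\}$. All spaces are standard Borel, and all maps and data-dependent choices are measurable.

\subsection{Information Measures}

We write $I(X;Y\mid Z)$ for conditional mutual information and $\mathrm{kl}(p\|q)$ for the relative entropy between Bernoulli laws with means $p$ and $q$.

\begin{definition}[\cite{steinke}]
Let $\widetilde Z=(z_{i,0},z_{i,1})_{i\le m}$ consist of $2m$ independent examples, let $U$ be independent and uniform on $\{0,1\}^m$, and let $\tau$ be the output of an algorithm on $S=(z_{i,U_i})_{i\le m}$. The conditional mutual information of the algorithm is $\mathrm{CMI}(\tau)=I(\tau;U\mid\widetilde Z)$.
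\end{definition}

This quantity measures how well the output reveals which examples were used for training. It does not increase under post-processing.

\subsection{Fractal Dimension}

For a subset $\cW$ of a metric space, let $N_\rho(\cW)$ be the least number of sets of diameter at most $\rho$ that cover $\cW$. The sets that SGD reaches in finitely many steps are finite, so their Hausdorff and box-counting dimensions vanish. We therefore use the non-asymptotic form of the box-counting dimension.

\begin{definition}
A set $\cW$ has covering dimension at most $\kappa$ with constant $D$ if $N_\rho(\cW)\le(1+D/\rho)^\kappa$ for all $\rho>0$.
\end{definition}

\section{Methodology}\label{sec:method}

Let $S=(z_1,\dots,z_m)$ consist of $m\ge16$ independent examples with law $\DD$. For a loss $\ell(w,z)$, the risk, the empirical risk and the generalization gap are
\[
R_\DD(w)=\E_{z\sim\DD}\,\ell(w,z),\qquad R_S(w)=\frac1m\sum_{i=1}^m\ell(w,z_i),\qquad \Delta(w)=R_\DD(w)-R_S(w).
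\]

\subsection{Problem Setup}

We divide training into $J$ consecutive \emph{segments}. The \emph{schedule} $\xi_j$ of segment $j$ is the sequence of indices in its mini-batches, and has a fixed length. We call $\xi=(\xi_1,\dots,\xi_J)$ the \emph{shuffle}. The \emph{checkpoint} $w_j$ is the whole state of the optimizer after segment $j$, including momentum and any other buffer that is carried forward. We write $\tau=(w_1,\dots,w_J)$.

The initial state $w_0$ is fixed. Randomness that is independent of $(S,\xi)$, such as the initialization or the dropout mask of each step, can be fixed by conditioning.

\begin{assumption}\label{as:sampling}
The shuffle is independent of $S$. Each $\xi_j$ contains at most $s\le\lceil m/2\rceil$ distinct indices, and its law $\mu_j$ is invariant under relabeling by permutations of $[m]$. The segments can be divided into $\chi$ groups so that the schedules within each group are mutually independent.
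\end{assumption}

Independent uniform mini-batches satisfy this with $\chi=1$. Random reshuffling, with each epoch cut into two halves, satisfies it with $\chi=2$: the first halves form one group and the second halves the other.

\begin{assumption}\label{as:loss}
The loss $\ell$ takes values in $[0,1]$.
\end{assumption}

The optimizer need not use $\ell$. For example, it may minimize the cross-entropy while $\ell$ is the classification error. We consider two kinds of updates.

\begin{assumption}\label{as:density}
Given $S$, $\xi$ and the earlier checkpoints, $w_j$ has a density $k_j(w_j\mid w_{<j},\xi_j,S)$ with respect to a fixed $\sigma$-finite measure. This density depends on $S$ only through the examples listed in $\xi_j$.
\end{assumption}

With counting measure, this covers every mini-batch algorithm that runs in finite precision. With Lebesgue measure, it covers algorithms that add Gaussian noise to their checkpoints. We write $p(\tau\mid S,\xi)=\prod_jk_j$ and $p(\tau\mid S)=\E_\xi\,p(\tau\mid S,\xi)$.

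\begin{assumption}\label{as:det}
The states lie in a normed space and $w_j=F_j(w_{j-1},\xi_j)$, where the map $F_j(\cdot,\xi_j)$ depends on $S$ only through the examples listed in $\xi_j$.
\end{assumption}

This covers SGD, momentum and Adam in exact arithmetic, with any prescribed learning rates. Finally, put
\begin{equation}\label{eq:c0}
\varepsilon_s=-\log\Prob\big[\mathrm{Bin}(m,\tfrac12)\ge s\big],\qquad c_0=2J\varepsilon_s+\log(2\sqrt m).
\end{equation}
We always have $\varepsilon_s\le\log2$. If $s\le m/3$, then $\varepsilon_s\le2e^{-m/18}$ by Hoeffding's inequality, and $J\varepsilon_s$ is negligible for exponentially many segments.

\subsection{Upper Bound}

A run with many epochs uses every example, so nothing is left to validate it. The following lemma compares it with a virtual run that never touches a random set $V$ of examples.

\begin{lemma}[Virtual validation set]\label{lem:key}
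Let Assumption~\ref{as:sampling} hold, let $G\ge1$, and put $\gamma=1/(2+2G)$. There is a measure $Q$ of total mass at most one, depending only on $G$ and $\mu_1,\dots,\mu_J$, with the following properties. It is supported on pairs $(V,\xi)$ such that $V\subseteq[m]$, each $\xi_j$ is in the support of $\mu_j$, and no $\xi_j$ contains an index of $V$. For all functions $h_1,\dots,h_J\ge0$ and all numbers $g_1,\dots,g_m\in[0,G^2]$,
\begin{equation}\label{eq:key}
\prod_{i=1}^mg_i^{\gamma}\ \prod_{j=1}^J\Big(\E_{\mu_j}\sqrt{h_j}\Big)^2\le e^{2J\varepsilon_s}\sum_{V,\xi}Q(V,\xi)\prod_{i\in V}g_i\prod_{j=1}^Jh_j(\xi_j).
\end{equation}
\end{lemma}

The left side involves every example, while the right side tests only examples that were never used. Neither $\gamma$ nor the exponent $2$ depends on $J$.

A \emph{prior} is any probability density $\pi_S$ for $\tau$. It may depend on $S$ in any way, but not on $\xi$. Define
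\[
\iota=\log\frac{p(\tau\mid S,\xi)}{\pi_S(\tau)}.
\]
Call functions $g_i(\tau,z_1,\dots,z_i)\in[0,G^2]$, $i\in[m]$, \emph{admissible} if $\E_{z_i\sim\DD}\,g_i\le1$ for every fixed $\tau,z_1,\dots,z_{i-1}$.

\begin{lemma}\label{lem:moment}
Let Assumptions~\ref{as:sampling} and~\ref{as:density} hold. Let $\Phi(\tau,S)$ be $\prod_ig_i^\gamma$ for an admissible family, or a fixed mixture of such products. Then, for every prior,
\begin{equation}\label{eq:moment}
\E\Big[\big(\Phi\,e^{-(2\chi-1)\iota}\big)^{1/(2\chi)}\Big]\le e^{J\varepsilon_s/\chi}.
\end{equation}
In particular, with probability at least $1-\delta$ over $(S,\xi,\tau)$,
\begin{equation}\label{eq:markov}
\log\Phi\le(2\chi-1)\iota+2\chi\log(1/\delta)+2J\varepsilon_s.
\end{equation}
\end{lemma}

We will mostly use the functions
\begin{equation}\label{eq:gt}
g^t(w,z)=\exp\big(4t(R_\DD(w)-\ell(w,z))-2t^2\big),\qquad t\in[-1,1].
\end{equation}
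Hoeffding's lemma gives $\E_z\,g^t\le1$, and $g^t\le e^2<9$. So we may take $G=3$ and $\gamma=1/8$, in which case
\begin{equation}\label{eq:prod}
\prod_{i=1}^mg^t(w,z_i)^{1/8}=\exp\Big(\frac m4\big(2t\Delta(w)-t^2\big)\Big).
\end{equation}
For $\alpha\in[0,1]$, the interval $[0,1]$ contains an interval of length $2/\sqrt m$ with endpoint $\alpha$. Hence
\begin{equation}\label{eq:integral}
\int_0^1e^{m(2t\alpha-t^2)/4}\,\dd t\ \ge\ e^{m\alpha^2/4}\,\frac2{\sqrt m}\int_0^1e^{-v^2}\dd v\ \ge\ \frac{e^{m\alpha^2/4}}{\sqrt m}.
\end{equation}

\begin{theorem}[Fully data-dependent priors]\label{thm:pac}
Let Assumptions~\ref{as:sampling}--\ref{as:density} hold, and fix a prior $S\mapsto\pi_S$ and $\delta\in(0,1)$. With probability at least $1-\delta$,
\begin{equation}\label{eq:pac}
|\Delta(w_J)|\le2\sqrt{\frac{(2\chi-1)\iota+2\chi\log(1/\delta)+c_0}{m}}.
\end{equation}
If $\ell$ takes values in $\{0,1\}$ and $R=\min\{R_\DD(w_J),3/4\}$, then with probability at least $1-\delta$ either $R\le R_S(w_J)$ or
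\begin{equation}\label{eq:kl}
\mathrm{kl}\big(R_S(w_J)\,\|\,R\big)\le\frac6m\Big((2\chi-1)\iota+2\chi\log(1/\delta)+2J\varepsilon_s+\log(m+1)\Big).
\end{equation}
\end{theorem}

\begin{proof}
Let $\Phi$ be the average of \eqref{eq:prod} at $w=w_J$ over uniform $t\in[-1,1]$. Keeping those $t$ that have the sign of $\Delta(w_J)$ and using \eqref{eq:integral}, we get $\Phi\ge e^{m\Delta(w_J)^2/4}/(2\sqrt m)$. Now \eqref{eq:markov} gives \eqref{eq:pac}.

For \eqref{eq:kl}, take $G=2$ and $\gamma=1/6$. For $q\in\{0,1/m,\dots,1\}$, put $g_i=1$ if $q\ge R$, and otherwise
\[
g_i=\frac qR\,\ell(w_J,z_i)+\frac{1-q}{1-R}\,\big(1-\ell(w_J,z_i)\big).
\]
Then $g_i\le4$, and $\E_{z_i}g_i\le1$ because $R_\DD(w_J)\ge R$. Let $\Phi$ be the average of $\prod_ig_i^{1/6}$ over $q$. If $R_S(w_J)<R$, the term $q=R_S(w_J)$ shows that $(m+1)\Phi\ge\exp(m\,\mathrm{kl}(R_S(w_J)\|R)/6)$. Apply \eqref{eq:markov} again.
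\end{proof}

\begin{remark}
For a deterministic algorithm in finite precision, the prior $\pi_S=p(\cdot\mid S)$ gives $\iota=\log(1/P)$, where $P$ is the probability that a fresh shuffle of the same data reproduces the observed checkpoints. Thus any run with $P\ge e^{-o(m)}$ generalizes, provided that $c_0=o(m)$. This is Occam's razor with a code chosen after seeing the data. The price of the freedom is that the code must describe all checkpoints, and Section~\ref{sec:lower} shows that the last one is not enough. When the training error is zero, \eqref{eq:kl} gives the fast rate $1/m$.
\end{remark}

The same lemma bounds the information that the run retains about the data.

\begin{theorem}[Data information is bounded by shuffle information]\label{thm:cmi}
Let Assumptions~\ref{as:sampling} and~\ref{as:density} hold, and put $\mathcal I=(2\chi-1)\,I(\tau;\xi\mid S)+2J\varepsilon_s$. Then
\[
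\mathrm{CMI}(\tau)\le5\,\mathcal I.
\]
Under Assumption~\ref{as:loss} we also have $|\E\,\Delta(w_J)|\le2\sqrt{\mathcal I/m}$.
\end{theorem}

\begin{proof}
Take $\pi_S=p(\cdot\mid S)$, so that $\E\,\iota=I(\tau;\xi\mid S)<\infty$. Jensen's inequality and \eqref{eq:moment} give
\begin{equation}\label{eq:jensen}
\E\log\Phi\le(2\chi-1)\,\E\,\iota+2J\varepsilon_s.
\end{equation}
The second claim follows from \eqref{eq:prod} with $t=\E\,\Delta(w_J)$.

For the first claim, condition on $\widetilde Z$ and regard the independent bits $U_i$ as the examples. Assumptions~\ref{as:sampling} and~\ref{as:density} remain true. The functions
\[
g_i(\tau,u_1,\dots,u_i)=2\,\Prob\big[U_i=u_i\mid\tau,\ U_{<i}=u_{<i},\ \widetilde Z\big]
\]
are admissible with $G=\sqrt2$, where we set $g_i=1$ when the conditional probability is undefined. By the chain rule, $\E\sum_i\log g_i=I(\tau;U\mid\widetilde Z)$. Apply \eqref{eq:jensen} conditionally, average over $\widetilde Z$, and note that $1/\gamma=2+2\sqrt2<5$.
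\end{proof}

\begin{remark}
An optimizer that fits random binary labels has gap $1/2$, and hence $\mathcal I\ge m/16$. So when $J\varepsilon_s=o(m)$, it cannot memorize the labels unless its checkpoints also record $\Omega(m)$ nats about the order in which they arrived. For $\chi=1$, the constant $5$ cannot be replaced by any number below $1/2$. Indeed, let a single segment output the set of pairs $(i,z_i)$ in a uniform half of the data, with $\DD$ uniform on a large finite set. Then $\mathrm{CMI}(\tau)$ is arbitrarily close to $(m/2)\log2$, while $I(\tau;\xi\mid S)\le m\log2$.
\end{remark}

We now turn to unmodified optimizers with real-valued weights. Two shuffles will rarely give the same checkpoints, so we ask only that they stay close. A \emph{tube} is a sequence of sets $\cT=(\cT_0,\dots,\cT_J)$ with $\cT_0=\{w_0\}$. Its \emph{cost} on $S$ is
\[
K_S(\cT)=\sum_{j=1}^J-\log\mu_j\big\{\xi_j:\ F_j(\cT_{j-1},\xi_j)\subseteq\cT_j\big\}.
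\]

\begin{theorem}[Uniform bound over tubes]\label{thm:tube}
Let Assumptions~\ref{as:sampling}, \ref{as:loss} and~\ref{as:det} hold. With probability at least $1-\delta$ over $S$, the following holds simultaneously for all tubes $\cT$, all states $w$ and all $\omega\ge0$. If $|\ell(x,z)-\ell(w,z)|\le\omega$ for all $x\in\cT_J$ and all $z$, then
\[
|\Delta(w)|\le2\omega+2\sqrt{\frac{2K_S(\cT)+\log(1/\delta)+c_0}{m}}.
\]
\end{theorem}

The tube may be chosen after seeing both the data and the run. To build tubes from covers, we need some notation. Let $\cX_j$ be the set of values of $w_j$ on $S$ when each schedule ranges freely over its support. Let $a_j>0$ be a Lipschitz constant of $F_j(\cdot,\xi_j)$ on $\cX_{j-1}$ for all $\xi_j$, and let $L>0$ be a Lipschitz constant of $\ell(\cdot,z)$ on $\cX_J$ for all $z$. These constants exist because the sets are finite, and they may depend on $S$. Put
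\[
A_j=a_{j+1}\cdots a_J,\qquad A_J=1,\qquad\Lambda=\max_{1\le j\le J}\log A_j.
\]
Finally, let $\cW_j\subseteq\cX_j$ be the set of values that $w_j$ takes with positive probability given $S$. It is the slice at checkpoint $j$ of the hypothesis set considered in \cite{tan}.

\begin{theorem}[Covering bound on one training set]\label{thm:cover}
Let Assumptions~\ref{as:sampling}, \ref{as:loss} and~\ref{as:det} hold, and let the scales $\rho_1,\dots,\rho_J\ge0$ be any functions of $S$. With probability at least $1-\delta$ over $(S,\xi)$,
\[
|\Delta(w_J)|\le2L\sum_{j=1}^JA_j\rho_j+2\sqrt{\frac{2\chi\sum_{j}\log N_{\rho_j}(\cW_j)+(2\chi+1)\log(2/\delta)+c_0}{m}}.
\]
\end{theorem}

\begin{corollary}\label{cor:dim}
In the setting of Theorem~\ref{thm:cover}, suppose that every $\cW_j$ has covering dimension at most $\kappa\ge1$ with constant $D$, where $\kappa$ and $D$ may depend on $S$. Put
\[
\mathcal H=\kappa\sum_{j=1}^J\log\big(1+DL\sqrt m\,(J-j+1)^2A_j\big).
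\]
With probability at least $1-\delta$,
\[
|\Delta(w_J)|\le\frac4{\sqrt m}+2\sqrt{\frac{2\chi\mathcal H+(2\chi+1)\log(2/\delta)+c_0}{m}}.
\]
For $E$ epochs of random reshuffling or independent sampling, cut into halves, the right side is
\begin{equation}\label{eq:rate}
O\left(\sqrt{\frac{\kappa E\,\big(\Lambda+\log(2+DLEm)\big)+\log(m/\delta)}{m}}\right).
\end{equation}
\end{corollary}

\begin{proof}
Take $\rho_j^{-1}=L\sqrt m\,(J-j+1)^2A_j$ and use $\sum_{n\ge1}n^{-2}\le2$.
\end{proof}

\begin{remark}
The bound contains no mutual information term, no ghost sample and no ambient dimension. For SGD with learning rates $\eta_k$ on losses with $\beta$-Lipschitz gradients, we may take $\Lambda\le\beta\sum_k\eta_k$. This sum enters \eqref{eq:rate} under the square root, whereas it enters non-convex stability bounds in the exponent. If the segments contract, with $a_j\le a<1$ for a fixed $a$, then $\mathcal H=O(\kappa\log^2(2+DLm))$ for every $J$.
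\end{remark}

\begin{remark}
The proof of Theorem~\ref{thm:cover} allows any $S$-dependent subsets $\cW_j\subseteq\cX_j$, with the conclusion restricted to runs that stay in them. So rare shuffles can be discarded. To bound the gap at all $n$ iterates of a run, apply the theorem to each of its $n$ truncations with $\delta/n$ in place of $\delta$.
\end{remark}

\subsection{Estimation}

The probability of reproducing a run and the covering numbers of $\cW_j$ are hard to compute. They can be bypassed by \emph{replaying} a segment, which means restarting from $w_{j-1}$ with a fresh schedule drawn from $\mu_j$, independently of everything else.

\begin{theorem}[Replay certificates]\label{thm:estimate}
Let Assumptions~\ref{as:sampling} and~\ref{as:loss} hold, and let $F_j$ be maps as in Assumption~\ref{as:det}.

(i) Suppose that the states lie in $\mathbb R^d$ and the checkpoints are perturbed: $v_j=F_j(w_{j-1},\xi_j)$ and $w_j=v_j+\sigma_j\zeta_j$, with fixed $\sigma_j>0$ and independent standard Gaussian vectors $\zeta_j$. Let $v_j'=F_j(w_{j-1},\xi_j')$ be one replay of segment $j$. Then both conclusions of Theorem~\ref{thm:pac} hold with
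\[
\iota=\sum_{j=1}^J\frac{\|w_j-v_j'\|^2-\|w_j-v_j\|^2}{2\sigma_j^2}.
\]

(ii) Suppose that the checkpoints are not perturbed. Replay each segment $M$ times, and let $r_j$ be the distance from $w_j$ to the nearest replay. With probability at least $1-\delta$,
\[
|\Delta(w_J)|\le2L\sum_{j=1}^JA_jr_j+2\sqrt{\frac{2J\log(4M)+5\log(2/\delta)+c_0}{m}}.
\]
\end{theorem}

\begin{proof}
(i) Condition on $\xi'$ and apply Theorem~\ref{thm:pac} with $\pi_S=p(\cdot\mid S,\xi')$.

(ii) Condition on $S$ and the run. Put $B_j=\{\xi_j':\|F_j(w_{j-1},\xi_j')-w_j\|\le r_j\}$ and $P_j=\mu_j(B_j)$. The variables $P_j$ are independent. Each is the minimum of $M$ copies of a distribution function evaluated at its own random variable, so $\Prob[P_j\le u]\le Mu$. Therefore
\[
\E\,P_j^{-1/2}\le\int_0^\infty\min\{1,M/t^2\}\,\dd t=2\sqrt M.
\]
By Markov's inequality, $-\sum_j\log P_j\le J\log(4M)+2\log(2/\delta)$ with probability at least $1-\delta/2$.

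Put $e_0=0$, $e_j=a_je_{j-1}+r_j$ and $\cT_j=\{x\in\cX_j:\|x-w_j\|\le e_j\}$. Every schedule in $B_j$ maps $\cT_{j-1}$ into $\cT_j$, so $K_S(\cT)\le-\sum_j\log P_j$. Apply Theorem~\ref{thm:tube} at level $\delta/2$ with $\omega=Le_J=L\sum_jA_jr_j$.
\end{proof}

The certificate in (i) doubles the cost of training and contains no unknown constant. It applies to the network that is actually returned, for any architecture and any optimizer between checkpoints. For $m=10^6$, one hundred epochs of random reshuffling and $\delta=0.05$, it reads $|\Delta(w_J)|\le2\sqrt{(3\iota+297)/10^6}$, which is below $0.35$ whenever $\iota\le10^4$.

Any better prediction of $w_j$ from $S$, the earlier checkpoints and the replays is also a valid prior. For example, let $\bar v_j$ and $C_j$ be the mean and covariance of $v_j$ given $S$ and $w_{<j}$. The Gaussian prediction $\mathcal N(\bar v_j,\sigma_j^2I+C_j)$ gives
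\[
\E\,\iota=\frac12\sum_{j=1}^J\E\log\det\big(I+\sigma_j^{-2}C_j\big).
\]
Thus the complexity is an effective dimension of the shuffling noise, summed over the segments.

\section{Lower Bound}\label{sec:lower}

The rate \eqref{eq:rate} contains the factors $E$ and $\Lambda$, which do not appear in the estimator of \cite{tan}. We show that both are needed, even for plain SGD on a smooth bounded loss.

\begin{theorem}\label{thm:lower}
Let $m\ge16$ be even, let $\kappa,E\ge1$ be integers, and let $\Lambda\ge0$. Suppose that
\[
d=\kappa E\Big(1+\Big\lfloor\frac{\Lambda}{\log(m+1)}\Big\rfloor\Big)\le m.
\]
There are a distribution $\DD$, a smooth Lipschitz loss with values in $[0,1]$ and a constant learning rate such that $E+1$ epochs of SGD with random reshuffling and batch size one have the following properties.

(i) For every $S$ and every step, the set of possible iterates has covering dimension at most $\kappa$ with constant $m^2$. At the end of each epoch it is a single point.

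(ii) With half-epoch segments, one may take $L\le\sqrt m$ and $\max_j\log A_j=\Lambda$.

(iii) The last iterate satisfies
\[
\E\,\Delta(w_J)\ge\frac1{10}\sqrt{\frac dm}\ge\frac1{10}\sqrt{\frac{\kappa E\,(\Lambda+\log(m+1))}{2m\log(m+1)}}.
\]
\end{theorem}

Hence \eqref{eq:rate} is optimal up to a factor $O(\sqrt{\log m})$, jointly in $\kappa$, $E$ and $\Lambda$. The case $\kappa=1$, $\Lambda=0$, $E=m$ has a constant gap, although the possible iterates at each step lie on a line. So dimension alone does not control generalization.

The case $\kappa=m$, $\Lambda=0$, $E=1$ also has a constant gap. Here a run visits only $2m+1$ points, so Theorem~\ref{thm:cover} fails if one covers a single trajectory in place of all shuffles. Moreover, the states at the ends of the epochs do not depend on the shuffle, so our bounds fail if a segment may use all the data. This is the exact threshold. At the end of the Appendix we extend Lemma~\ref{lem:key} to segments that use any fixed fraction of the data below one.

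\section{Conclusion}

We have shown that the variability of a mini-batch optimizer under reshuffling of one training set controls its generalization gap. This permits PAC-Bayes priors that use all the data, and it gives a nearly optimal fractal bound with no mutual information term. Our results are theoretical, and we have not run experiments. Whether competitive networks can be trained so that the replay certificate is numerically small is an empirical question that we leave open.

\appendix

We prove Lemmas~\ref{lem:key} and~\ref{lem:moment} and Theorems~\ref{thm:tube}, \ref{thm:cover} and~\ref{thm:lower}, and then treat longer segments.

\begin{proof}[Proof of Lemma~\ref{lem:key}]
\emph{Step 1: one example.} We claim that for all $u_j,v_j\ge0$ and $g\in[0,G^2]$,
\begin{equation}\label{eq:two}
g^\gamma\prod_{j=1}^J\Big(\frac{\sqrt{u_j}+\sqrt{v_j}}2\Big)^2\le\gamma g\prod_{j=1}^Ju_j+\gamma\prod_{j=1}^Jv_j+(1-2\gamma)\prod_{j=1}^J\frac{u_j+v_j}2.
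\end{equation}
The left side vanishes if some $u_j+v_j$ does. Otherwise, by homogeneity, assume that $u_j+v_j=2$ for all $j$. Put $x_j=\sqrt{u_jv_j}\in[0,1]$ and $x=\prod_jx_j$. For $y,y'\in[0,1]$ we have
\[
\frac{1+yy'}2-\frac{1+y}2\cdot\frac{1+y'}2=\frac{(1-y)(1-y')}4\ge0.
\]
So the left side of \eqref{eq:two}, which equals $g^\gamma\prod_j\frac{1+x_j}2$, is at most $g^\gamma(1+x)/2$. By the AM--GM inequality, the right side is at least $2\gamma\sqrt g\,x+1-2\gamma$.

Both bounds are affine in $x$, so it suffices to compare them at the endpoints. At $x=1$ we need $g^\gamma\le2\gamma\sqrt g+1-2\gamma$, which is the weighted AM--GM inequality. Since $2\gamma\sqrt g\le2\gamma G=1-2\gamma$, this also gives $g^\gamma/2\le1-2\gamma$, which is the comparison at $x=0$.

\emph{Step 2: many examples.} Give each index $i\in[m]$ an independent type: \emph{never} with probability $\gamma$, \emph{always} with probability $\gamma$, and \emph{free} otherwise. Let $V$ be the set of indices of the first type. Define $Y_1,\dots,Y_J\in\{0,1\}^m$ as follows. If $i$ has type never, then $Y_{j,i}=0$ for all $j$. If it has type always, then $Y_{j,i}=1$ for all $j$. If it is free, then $Y_{1,i},\dots,Y_{J,i}$ are independent fair bits. Different indices are independent.

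Let $Y$ be uniform on $\{0,1\}^m$. We claim that for all $f_j:\{0,1\}^m\to[0,\infty)$,
\begin{equation}\label{eq:cube}
\prod_{i=1}^mg_i^\gamma\prod_{j=1}^J\Big(\E\sqrt{f_j(Y)}\Big)^2\le\E\Big[\prod_{i\in V}g_i\prod_{j=1}^Jf_j(Y_j)\Big].
\end{equation}
We use induction on the number of coordinates, the case of none being trivial. Condition on the types and bits of the first $m-1$ indices, and let $y_j$ denote the first $m-1$ bits of $Y_j$. The conditional expectation on the right of \eqref{eq:cube} is $\prod_{i\in V,\,i<m}g_i$ times the right side of \eqref{eq:two}, with $g=g_m$, $u_j=f_j(y_j,0)$ and $v_j=f_j(y_j,1)$. It is therefore at least
\[
g_m^\gamma\prod_{i\in V,\,i<m}g_i\prod_{j=1}^J\bar f_j(y_j),\qquad\text{where}\quad\sqrt{\bar f_j(y)}=\frac{\sqrt{f_j(y,0)}+\sqrt{f_j(y,1)}}2.
\]
The functions $\sqrt{\bar f_j}$ and $\sqrt{f_j}$ have the same uniform mean. The induction hypothesis for $\bar f_1,\dots,\bar f_J$ now gives \eqref{eq:cube}.

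\emph{Step 3: schedules.} Identify $\{0,1\}^m$ with the subsets of $[m]$. For $|y|\ge s$, let $\mu_j^y$ be the law obtained by drawing a schedule from $\mu_j$ and relabeling its distinct indices by a uniformly random injection into $y$. The result is in the support of $\mu_j$. If $y$ is uniform among the sets of a given size at least $s$, then the injection is uniform among all injections into $[m]$, and the result has law $\mu_j$ by invariance.

Put $f_j(y)=\E_{\mu_j^y}h_j$ if $|y|\ge s$, and $f_j(y)=0$ otherwise. By Jensen's inequality,
\begin{equation}\label{eq:lift}
\E\sqrt{f_j(Y)}\ge\E\Big[\mathbf 1_{\{|Y|\ge s\}}\,\E_{\mu_j^Y}\sqrt{h_j}\Big]=e^{-\varepsilon_s}\,\E_{\mu_j}\sqrt{h_j}.
\end{equation}
To define $Q$, draw $(V,Y_1,\dots,Y_J)$ as in Step 2. Discard the outcome if some $|Y_j|<s$, and otherwise draw $\xi_j\sim\mu_j^{Y_j}$ independently. No $\xi_j$ meets $V$, because no $Y_j$ does. The right side of \eqref{eq:cube} is now exactly the sum in \eqref{eq:key}. Combining \eqref{eq:cube} and \eqref{eq:lift} proves the lemma.
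\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:moment}]
For fixed $S$ and $\tau$, put $h_j(\xi_j)=k_j(w_j\mid w_{<j},\xi_j,S)$ and $\Psi_S(\tau)=\prod_j\E_{\mu_j}\sqrt{h_j}$. For an admissible family, Lemma~\ref{lem:key} gives
\[
\Psi_S(\tau)^2\prod_ig_i^\gamma\le e^{2J\varepsilon_s}\sum_{V,\xi}Q(V,\xi)\,p(\tau\mid S,\xi)\prod_{i\in V}g_i.
\]
Fix $\tau$ and a pair $(V,\xi)$ in the support of $Q$. The factor $p(\tau\mid S,\xi)$ does not depend on the examples $z_i$ with $i\in V$. Integrate out these examples in decreasing order of $i$. By admissibility, the product over $V$ integrates to at most one. The remaining density integrates to one over $\tau$. By linearity in $\Phi$,
\begin{equation}\label{eq:square}
\E_S\int\Psi_S(\tau)^2\,\Phi(\tau,S)\,\dd\tau\le e^{2J\varepsilon_s}.
\end{equation}

Put $r=1/(2\chi)$. H\"older's inequality across the $\chi$ groups and independence within each group give, for any functions $h_j\ge0$,
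\begin{equation}\label{eq:holder}
\E_\xi\prod_jh_j(\xi_j)^{r}\le\prod_j\Big(\E_{\mu_j}\sqrt{h_j}\Big)^{1/\chi}.
\end{equation}
Thus $\E_\xi\,p(\tau\mid S,\xi)^r\le\Psi_S(\tau)^{2r}$. Since $(2\chi-1)r=1-r$, the left side of \eqref{eq:moment} equals
\[
\E_S\int\Phi^r\,\pi_S^{1-r}\,\E_\xi\big[p(\tau\mid S,\xi)^r\big]\dd\tau\le\E_S\int\big(\Psi_S^2\Phi\big)^r\pi_S^{1-r}\,\dd\tau\le\Big(\E_S\int\Psi_S^2\Phi\,\dd\tau\Big)^r.
\]
The last step is H\"older's inequality, and it uses only that $\int\pi_S\,\dd\tau=1$ for every $S$. Now \eqref{eq:square} gives \eqref{eq:moment}, and Markov's inequality gives \eqref{eq:markov}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tube}]
Let $Q$ be given by Lemma~\ref{lem:key} with $G=3$, and let $w_J(S,\xi)$ be the last checkpoint under the shuffle $\xi$. Define
\[
Z(S)=\frac12\int_{-1}^1\sum_{V,\xi}Q(V,\xi)\prod_{i\in V}g^t\big(w_J(S,\xi),z_i\big)\,\dd t.
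\]
On the support of $Q$, the state $w_J(S,\xi)$ does not depend on the examples indexed by $V$. Hence $\E Z\le1$, and $Z(S)\le1/\delta$ with probability at least $1-\delta$. This event does not refer to any tube. Fix $S$ in it.

Take $\cT$, $w$ and $\omega$ as in the statement. We may assume that $K_S(\cT)<\infty$ and that $\alpha=|\Delta(w)|-2\omega$ is positive. Let $h_j$ be the indicator of $\{\xi_j:F_j(\cT_{j-1},\xi_j)\subseteq\cT_j\}$, and for $t\in[-1,1]$ put $g_i=e^{-8|t|\omega}g^t(w,z_i)$.

If $\prod_jh_j(\xi_j)=1$, then $w_J(S,\xi)\in\cT_J$. Its losses and its risk are then within $\omega$ of those of $w$, so $g_i\le g^t(w_J(S,\xi),z_i)$ for all $i$. Apply Lemma~\ref{lem:key}, use \eqref{eq:prod}, and average over $t$. This gives
\[
e^{-2K_S(\cT)}\cdot\frac12\int_{-1}^1\exp\Big(\frac m4\big(2t\Delta(w)-4|t|\omega-t^2\big)\Big)\dd t\le e^{2J\varepsilon_s}Z(S).
\]
Keep those $t$ that have the sign of $\Delta(w)$ and use \eqref{eq:integral}. We obtain $m\alpha^2/4\le2K_S(\cT)+\log(1/\delta)+c_0$, as claimed.
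\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cover}]
Fix $S$, and partition $\cW_j$ into $N_j=N_{\rho_j}(\cW_j)$ cells of diameter at most $\rho_j$. For a sequence of cells $C=(C_1,\dots,C_J)$, with $C_0=\{w_0\}$, put
\[
B_j(C)=\{\xi_j:\ F_j(C_{j-1},\xi_j)\cap C_j\ne\emptyset\},\qquad K(C)=-\sum_j\log\mu_j(B_j(C)).
\]
If the run passes through these cells, then $\xi_j\in B_j(C)$ for all $j$. By \eqref{eq:holder} for indicators, this has probability at most $e^{-K(C)/\chi}$. There are $\prod_jN_j$ sequences of cells. Hence, with probability at least $1-\delta/2$ over $\xi$, the sequence $C$ through which the run passes satisfies
\begin{equation}\label{eq:cells}
K(C)\le\chi\sum_j\log N_j+\chi\log(2/\delta).
\end{equation}

For this sequence, put $e_0=0$, $e_j=a_je_{j-1}+\rho_j$ and
\[
\cT_j=\{x\in\cX_j:\ \|x-y\|\le e_j\text{ for all }y\in C_j\}.
\]
Let $x\in\cT_{j-1}$ and $\xi_j'\in B_j(C)$, and choose $y\in C_{j-1}$ with $F_j(y,\xi_j')\in C_j$. Then $F_j(x,\xi_j')$ lies in $\cX_j$ and is within $a_je_{j-1}$ of $F_j(y,\xi_j')$. So it is within $e_j$ of every point of $C_j$, and belongs to $\cT_j$. It follows that $K_S(\cT)\le K(C)$.

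Since $w_J\in C_J$, every point of $\cT_J$ is within $e_J=\sum_jA_j\rho_j$ of $w_J$. Apply Theorem~\ref{thm:tube} at level $\delta/2$ with $w=w_J$ and $\omega=Le_J$, and insert \eqref{eq:cells}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
The optimizer will sum a new block of coordinates of the data in each epoch, and magnify the sums in a last epoch.

Let $z$ be uniform on $\{-1,1\}^d$. Write the weights as $w=(t,u)\in\mathbb R\times\mathbb R^d$, and split $u$ and $z$ into $E$ blocks $u^{(n)}$ and $z^{(n)}$ of size $k=d/E$. For $1\le n\le E+2$, choose a smooth function $\phi_n:\mathbb R\to[0,1]$ of compact support that is constant near each integer. Let it equal $1$ at the integers in $[(n-1)m,nm)$ and $0$ at all other integers. With $c=e^{-\Lambda}/\sqrt{md}$, put
\[
f((t,u),z)=-t-c\sum_{n=1}^E\phi_n(t)\,\langle u^{(n)},z^{(n)}\rangle-\frac{e^{\Lambda/m}-1}2\,\phi_{E+1}(t)\,\|u\|^2.
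\]
Consider gradient steps of size one on $f$, started at the origin. Each step increases $t$ by one, since every $\phi_n'$ vanishes at the integers. In epoch $n\le E$, a step adds $cz^{(n)}$ to $u^{(n)}$ and leaves the other blocks unchanged. In epoch $E+1$, a step multiplies $u$ by $e^{\Lambda/m}$.

Only finitely many points can be reached in at most $(E+1)m$ steps, whatever examples are used. Let $\tilde f$ be $f$ times a smooth compactly supported function of $w$ that equals one near all these points. Put $\eta=4\sup|\tilde f|$ and
\[
\ell((t,u),z)=\frac12+\frac{\tilde f((t,u),z)}\eta-\frac14\,\phi_{E+2}(t)\sin\langle u,z\rangle.
\]
This loss is smooth and Lipschitz in $w$ and takes values in $[0,1]$. Its last term vanishes near every point at which a step is taken. So SGD on $\ell$ with learning rate $\eta$ follows the dynamics above. For every shuffle it ends at
\[
t=(E+1)m,\qquad u=\frac1{\sqrt{md}}\sum_{i=1}^mz_i.
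\]

(i) Fix $S$. At the end of each epoch, and throughout the last epoch, the iterate does not depend on the shuffle. At a given step of epoch $n\le E$, only $u^{(n)}$ depends on it. This block is $c$ times a sum of a fixed number, at most $m$, of sign vectors. The set of possible iterates therefore has at most $(m+1)^k\le((m+1)e^\Lambda)^\kappa$ points, and its diameter is at most $2cm\sqrt k\le2\sqrt m\,e^{-\Lambda}$. If $\rho\ge2\sqrt m\,e^{-\Lambda}$, then $N_\rho=1$. Otherwise $e^\Lambda<2\sqrt m/\rho$, and
\[
N_\rho\le\big(2\sqrt m\,(m+1)/\rho\big)^\kappa\le(m^2/\rho)^\kappa.
\]

(ii) All points of $\cX_j$ have the same coordinate $t$. On these sets the first $2E$ segment maps are translations, and the last two multiply distances by $e^{\Lambda/2}$. On $\cX_J$ the loss is a constant minus $\frac14\sin\langle u,z\rangle$, so we may take $L=\sqrt d/4$.

(iii) By symmetry, $\E_z\sin\langle u,z\rangle=0$ for each fixed $u$. Hence $\E\,\Delta(w_J)=\frac14\E\sin\langle u,z_1\rangle$. We have $\langle u,z_1\rangle=\sqrt{d/m}+X/\sqrt{md}$, where $X$ is a sum of $(m-1)d$ independent uniform signs. Therefore
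\[
\E\,\Delta(w_J)=\frac14\sin\Big(\sqrt{\frac dm}\Big)\Big(\cos\frac1{\sqrt{md}}\Big)^{(m-1)d}\ge\frac14\sin\Big(\sqrt{\frac dm}\Big)\Big(1-\frac1{2md}\Big)^{md}\ge\frac1{10}\sqrt{\frac dm}.
\]
Here we used Bernoulli's inequality and $\sin x\ge4x/5$ on $[0,1]$. The second inequality in (iii) follows from $1+\lfloor x\rfloor\ge(1+x)/2$ for $x\ge0$.
\end{proof}

\noindent\textbf{Longer segments.}
Let $0<\theta\le1/2$, and allow $s\le(1-\theta)m$ in Assumption~\ref{as:sampling}. We show that Lemma~\ref{lem:key} holds with
\[
\gamma=\theta b,\qquad b=\frac{\theta}{\theta+(1-\theta)G},\qquad\varepsilon_s=-\log\Prob[\mathrm{Bin}(m,1-\theta)\ge s].
\]
The upper bounds then follow by the same proofs, with constants that depend on $\theta$.

Give the types never, always and free the probabilities $\theta b$, $(1-\theta)b$ and $1-b$. Let the free bits and the bits of $Y$ equal one with probability $1-\theta$. Steps 2 and 3 are unchanged apart from these weights, so only Step 1 needs proof. Normalize so that $\theta u_j+(1-\theta)v_j=1$, and put $x_j=u_j^\theta v_j^{1-\theta}\in[0,1]$ and $x=\prod_jx_j$. We must show that
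\[
g^{\theta b}\prod_j\big(\theta\sqrt{u_j}+(1-\theta)\sqrt{v_j}\big)^2\le\theta b\,g\prod_ju_j+(1-\theta)b\prod_jv_j+1-b.
\]
The right side is at least $bg^\theta x+1-b$ by the weighted AM--GM inequality. The same inequality gives $2(1-\theta)\sqrt{u_jv_j}\le(1-2\theta)u_j+x_j$. This rearranges to $1-x_j\le(1-\theta)(\sqrt{u_j}-\sqrt{v_j})^2$, which is the reverse Young inequality of \cite{kittaneh}. Hence
\[
\big(\theta\sqrt{u_j}+(1-\theta)\sqrt{v_j}\big)^2=1-\theta(1-\theta)\big(\sqrt{u_j}-\sqrt{v_j}\big)^2\le1-\theta+\theta x_j.
\]
As in Step 1, $\prod_j(1-\theta+\theta x_j)\le1-\theta+\theta x$. It remains to check that $g^{\theta b}(1-\theta+\theta x)\le bg^\theta x+1-b$ at $x=1$ and at $x=0$. The first case is the weighted AM--GM inequality. The second follows from the first, because $g^\theta\le G$ and $(1-\theta)(bG+1-b)=1-b$.\hfill$\square$

\begin{thebibliography}{99}
\bibitem{zhang} C.~Zhang, S.~Bengio, M.~Hardt, B.~Recht, and O.~Vinyals, ``Understanding deep learning requires rethinking generalization,'' in \emph{ICLR}, 2017.
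\bibitem{bartlett} P.~L. Bartlett, D.~J. Foster, and M.~Telgarsky, ``Spectrally-normalized margin bounds for neural networks,'' in \emph{NeurIPS}, 2017.
\bibitem{nagarajan} V.~Nagarajan and J.~Z. Kolter, ``Uniform convergence may be unable to explain generalization in deep learning,'' in \emph{NeurIPS}, 2019.
\bibitem{hardt} M.~Hardt, B.~Recht, and Y.~Singer, ``Train faster, generalize better: Stability of stochastic gradient descent,'' in \emph{ICML}, 2016.
\bibitem{xu} A.~Xu and M.~Raginsky, ``Information-theoretic analysis of generalization capability of learning algorithms,'' in \emph{NeurIPS}, 2017.
\bibitem{steinke} T.~Steinke and L.~Zakynthinou, ``Reasoning about generalization via conditional mutual information,'' in \emph{COLT}, 2020.
\bibitem{neu} G.~Neu, G.~K. Dziugaite, M.~Haghifam, and D.~M. Roy, ``Information-theoretic generalization bounds for stochastic gradient descent,'' in \emph{COLT}, 2021.
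\bibitem{harel} I.~Harel, Y.~Wolanowsky, G.~Vardi, N.~Srebro, and D.~Soudry, ``Temperature is all you need for generalization in Langevin dynamics and other Markov processes,'' in \emph{NeurIPS}, 2025.
\bibitem{dr17} G.~K. Dziugaite and D.~M. Roy, ``Computing nonvacuous generalization bounds for deep (stochastic) neural networks with many more parameters than training data,'' in \emph{UAI}, 2017.
\bibitem{negrea} J.~Negrea, M.~Haghifam, G.~K. Dziugaite, A.~Khisti, and D.~M. Roy, ``Information-theoretic generalization bounds for SGLD via data-dependent estimates,'' in \emph{NeurIPS}, 2019.
\bibitem{perez} M.~P\'erez-Ortiz, O.~Rivasplata, J.~Shawe-Taylor, and C.~Szepesv\'ari, ``Tighter risk certificates for neural networks,'' \emph{J. Mach. Learn. Res.}, vol.~22, 2021.
\bibitem{dr18} G.~K. Dziugaite and D.~M. Roy, ``Data-dependent PAC-Bayes priors via differential privacy,'' in \emph{NeurIPS}, 2018.
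\bibitem{lampert} C.~H. Lampert, M.~Cairney-Leeming, and H.~Zakerinia, ``From privacy to generalization: Linear max-information bounds for differentially private learning algorithms,'' arXiv:2605.26222, 2026.
\bibitem{simsekli} U.~\c{S}im\c{s}ekli, O.~Sener, G.~Deligiannidis, and M.~A. Erdogdu, ``Hausdorff dimension, heavy tails, and generalization in neural networks,'' in \emph{NeurIPS}, 2020.
\bibitem{camuto} A.~Camuto, G.~Deligiannidis, M.~A. Erdogdu, M.~G\"urb\"uzbalaban, U.~\c{S}im\c{s}ekli, and L.~Zhu, ``Fractal structure and generalization properties of stochastic optimization algorithms,'' in \emph{NeurIPS}, 2021.
\bibitem{hodgkinson} L.~Hodgkinson, U.~\c{S}im\c{s}ekli, R.~Khanna, and M.~W. Mahoney, ``Generalization bounds using lower tail exponents in stochastic optimizers,'' in \emph{ICML}, 2022.
\bibitem{dupuis} B.~Dupuis, G.~Deligiannidis, and U.~\c{S}im\c{s}ekli, ``Generalization bounds using data-dependent fractal dimensions,'' in \emph{ICML}, 2023.
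\bibitem{tuci26} M.~Tuci, C.~Korkmaz, U.~\c{S}im\c{s}ekli, and T.~Birdal, ``Generalization at the edge of stability,'' arXiv:2604.19740, 2026.
\bibitem{park} S.~Park, U.~\c{S}im\c{s}ekli, and M.~A. Erdogdu, ``Generalization bounds for stochastic gradient descent via localized $\varepsilon$-covers,'' in \emph{NeurIPS}, 2022.
\bibitem{tuci25} M.~Tuci, L.~Bastian, B.~Dupuis, N.~Navab, T.~Birdal, and U.~\c{S}im\c{s}ekli, ``Stability, complexity and data-dependent worst-case generalization bounds,'' arXiv:2507.06775, 2025.
\bibitem{sachs} S.~Sachs, T.~van Erven, L.~Hodgkinson, R.~Khanna, and U.~\c{S}im\c{s}ekli, ``Generalization guarantees via algorithm-dependent Rademacher complexity,'' in \emph{COLT}, 2023.
\bibitem{tan} C.~Tan, J.~Zhang, J.~Liu, and Y.~Gong, ``Learning non-vacuous generalization bounds from optimization,'' arXiv:2206.04359, 2022.
\bibitem{blanc} G.~Blanc, ``Subsampling suffices for adaptive data analysis,'' in \emph{STOC}, 2023; arXiv:2302.08661.
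\bibitem{impagliazzo} R.~Impagliazzo, R.~Lei, T.~Pitassi, and J.~Sorrell, ``Reproducibility in learning,'' in \emph{STOC}, 2022.
\bibitem{littlestone} N.~Littlestone and M.~K. Warmuth, ``Relating data compression and learnability,'' manuscript, 1986.
\bibitem{bousquet} O.~Bousquet, S.~Hanneke, S.~Moran, and N.~Zhivotovskiy, ``Proper learning, Helly number, and an optimal SVM bound,'' in \emph{COLT}, 2020.
\bibitem{borell} C.~Borell, ``Positivity improving operators and hypercontractivity,'' \emph{Math. Z.}, vol.~180, 1982.
\bibitem{mossel} E.~Mossel, K.~Oleszkiewicz, and A.~Sen, ``On reverse hypercontractivity,'' \emph{Geom. Funct. Anal.}, vol.~23, 2013.
\bibitem{ahlswede} R.~Ahlswede and D.~E. Daykin, ``An inequality for the weights of two families of sets, their unions and intersections,'' \emph{Z. Wahrsch. Verw. Gebiete}, vol.~43, 1978.
\bibitem{catoni} O.~Catoni, \emph{PAC-Bayesian Supervised Classification: The Thermodynamics of Statistical Learning}. Institute of Mathematical Statistics, 2007.
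\bibitem{blanchard} G.~Blanchard and F.~Fleuret, ``Occam's hammer,'' in \emph{COLT}, 2007.
\bibitem{kittaneh} F.~Kittaneh and Y.~Manasrah, ``Reverse Young and Heinz inequalities for matrices,'' \emph{Linear Multilinear Algebra}, vol.~59, 2011.
\end{thebibliography}

\end{document}
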